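# Provably Safe Learning in Every Episode of CMDPs with Non-stationary Objectives and Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic constrained Markov decision processes (CMDPs) whose rewards, constraints and transitions drift, under bandit feedback. Existing guarantees bound a cumulative violation and so permit unsafe episodes at any time. We propose the Periodically Restarted Incumbent–Challenger Exploration (PRICE) algorithm and prove a guarantee for each individual episode. Given a tolerance $\epsilon$, the policy played solves the current CMDP up to an error of order $\epsilon+1/(\epsilon w)$ plus the drift over the last $w$ episodes, simultaneously for all $w$. This holds for tabular and linear kernel CMDPs, against adaptive environments, without knowledge of the drift and without strict feasibility. It has two sharp consequences. First, with feasibility margin $\gamma$ and drift $\delta$ per episode, a tabular agent with fixed episode length can avoid all unsafe episodes for a time $\exp(\Theta(\gamma^3/(|\mathcal S||\mathcal A|\delta)))$ and no longer. No single policy needs to stay safe during that time. Second, we determine the minimax trade-off between dynamic regret and violation when errors cannot cancel. With variation $B$ over $M$ episodes and no margin, the rate is $B^{1/4}M^{3/4}$, which is worse than the unconstrained rate $B^{1/3}M^{2/3}$.

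## 1 Introduction

In safe reinforcement learning (RL), an agent must earn reward in an unknown environment while keeping its expected utility above a threshold. The usual model is the CMDP (Altman 1999). When the environment is stationary and one strictly feasible policy is known, the agent can learn without ever playing an infeasible policy (Liu et al. 2021).

Under drift, old data become misleading and the known safe policy eventually becomes unsafe. Ding and Lavaei (2023) gave the first guarantees for this setting. They assume either known local variation budgets or a known strict feasibility margin, and they bound the violation in the long run, so that surplus utility in one episode offsets a deficit in another. This suits the balancing of supply and demand. It does not suit driving or medical care, where a later surplus repairs nothing.

We ask when an agent can be safe in *every* episode of a drifting CMDP, and what the best trade-off between reward and safety is when it cannot. The obstacle is that the agent must keep forgetting and re-exploring, with no fallback policy that it can trust for long. Our contributions are as follows.

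- **Tracking in every episode (Theorem 6).** The error of PRICE in each episode depends only on the recent drift, whatever happened earlier. Its recovery time after a change is optimal.
- **A speed limit for safety (Theorems 8 and 9).** PRICE has no unsafe episodes when the drift per episode is below order $\gamma^3$. The exponent of its safe lifetime is optimal in $\gamma,\delta,|\mathcal S|$ and $|\mathcal A|$. Its regret of order $\delta^{1/3}/\gamma$ per episode is also optimal.
- **Minimax rates without cancellation (Theorem 11).** We give matching bounds for regret plus $\lambda$ times violation, for every $\lambda\ge1$. They show that margins and local budgets are each worth a polynomial factor in $M$.

| Assumption | Ding and Lavaei (2023), with cancellation | This paper, without cancellation |
|---|---|---|
| Margin $\gamma$ | Tabular: $\gamma^{-1}(B+B_\star)^{1/3}M^{2/3}$. Linear kernel: $\gamma^{-1}(B+B_\star)^{1/3}M^{3/4}$ | $\widetilde\Theta(\min\{\gamma^{-1/3}B^{1/3}M^{2/3},\,B^{1/4}M^{3/4}\})$ |
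| Local budgets | $(B+B_\star)^{1/3}M^{3/4}$ | $\widetilde O(B^{1/3}M^{2/3})$ |
| Neither | none | $\widetilde\Theta(B^{1/4}M^{3/4})$ |
| Margin, slow drift, safe start | none | No unsafe episode; regret $\widetilde\Theta(\delta^{1/3}/\gamma)$ per episode |

*Table 1: Regret plus violation, omitting dimension and horizon factors. $B_\star$ is the variation of the optimal policies. Our $B$ includes the variation of the threshold, and our local budgets include that of the rewards.*

### Related work

**Non-stationary RL.** Without constraints, the optimal dynamic regret is $B^{1/3}M^{2/3}$, or $\sqrt{NM}$ with $N$ switches (Besbes, Gur and Zeevi 2014; Auer, Gajane and Ortner 2019; Wei and Luo 2021). We borrow from the last two papers the idea of exploring at several scales at once, and from Wei and Luo the idea that an estimator need only work while the drift is below its accuracy. Intersecting confidence sets over growing windows comes from adaptive estimation (Lepski 1991; Goldenshluger and Nemirovski 1997). Our lower bounds hide short changes, as in Garivier and Moulines (2011). The regret bounds in this literature are cumulative. Liu et al. (2024) obtain guarantees for every episode in stationary, unconstrained problems.

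**CMDP.** Cancellation-free metrics were studied by Efroni, Mannor and Pirotta (2020), whose linear program we use, and by Müller et al. (2024). Known results on safety in every episode require stationary constraints (Liu et al. 2021; Stradi et al. 2025). The closest algorithm is that of Zuo and Stradi (2026). It mixes an optimistic candidate with a baseline and replaces the baseline once the candidate is certified. There, a certificate never expires.

For drifting constraints, Wei et al. (2023) and Si Salem (2026) bound cumulative violation. Stradi et al. (2024) forbid cancellation of violations, but their bound grows with a corruption level that can be linear in $M$ after one switch. In Bayesian optimization, TVSafeOpt (Li et al. 2024) is safe under drift, but it halts if its safe set becomes empty, and its optimality guarantee needs stationarity. Tomashevskiy (2026) proposes adaptation speed as a safety criterion, with an empirically calibrated threshold. We know of no earlier per-episode guarantee for drifting CMDPs.

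## 2 Preliminaries

**Model.** Let $\mathcal S$ be the state space, $\mathcal A$ a finite action set and $H$ the episode length. Write $S=|\mathcal S|$ and $A=|\mathcal A|$. A model $\theta=(\mathbb P,r,g,b)$ consists of kernels $\mathbb P_h$, mean rewards and utilities $r_h,g_h:\mathcal S\times\mathcal A\to[0,1]$, and a threshold $b\in[0,H]$.

In episode $m\le M$, the environment picks $\theta^m$, possibly depending on all earlier episodes, and reveals its threshold $b_m$. The agent announces a mixture $\pi^m$ of Markov policies, draws a component with a fresh coin, and follows it from a fixed state $x_1$. It observes the visited states, together with reward and utility samples in $[0,1]$ that have the stated conditional means.

**Constrained MDP.** Let $V^{\pi,\theta}_{\diamond,h}$ be the value function for $\diamond\in\{r,g\}$, and put
$$J(\pi,\theta)=(J_r,J_g)=\big(V^{\pi,\theta}_{r,1}(x_1),\;V^{\pi,\theta}_{g,1}(x_1)-b\big).$$
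For mixtures, $J$ averages over the coin, as in Stradi et al. (2025). In a given model, every mixture has the same values as some Markov policy (Altman 1999).

Episode $m$ is *safe* if $J_g(\pi^m,\theta^m)\ge0$. Its margin is $\gamma_m=\max_\pi J_g(\pi,\theta^m)$, which we assume is nonnegative. Let $\pi^{\star,m}$ maximize $J_r(\cdot,\theta^m)$ subject to $J_g(\cdot,\theta^m)\ge0$.

**Performance metrics.** We use
$$\mathrm{DR}^+=\sum_{m=1}^M\big[J_r(\pi^{\star,m},\theta^m)-J_r(\pi^m,\theta^m)\big]_+,\qquad \mathrm{CV}^+=\sum_{m=1}^M\big[-J_g(\pi^m,\theta^m)\big]_+ .$$
The summands are the regret and the violation of episode $m$. Both totals dominate their long-run counterparts.

**Linear function approximation.** The model class $\Theta$ is either the class of all tabular models or the following one.

**Assumption 1 (Linear kernel CMDP).** Features $\psi,\varphi$ with values in $\mathbb R^d$ are known. They satisfy $\|\varphi\|_2\le1$ and $\|\int\psi(x,a,x')V(x')dx'\|_2\le\sqrt dH$ for all $V:\mathcal S\to[0,H]$. The class consists of all valid models in which $\mathbb P_h$ is linear in $\psi$ and $r_h,g_h$ are linear in $\varphi$, with coefficient vectors of norm at most $\sqrt d$.

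**Variation budget.** Define
$$\operatorname{dist}(\theta,\theta')=|b-b'|+\sum_{h=1}^H\sup_{x,a}\Big(|r_h-r'_h|+|g_h-g'_h|+H\|\mathbb P_h-\mathbb P'_h\|_{\rm TV}\Big)(x,a).$$
By the simulation identity (7), $\|J(\pi,\theta)-J(\pi,\theta')\|_\infty\le\operatorname{dist}(\theta,\theta')$. Let $\delta_m=\operatorname{dist}(\theta^{m-1},\theta^m)$. We write $B$ for a bound on $\sum_m\delta_m$ and $N$ for a bound on the number of nonzero $\delta_m$. The variation over the last $w$ episodes is $B_m(w)=\sum_{t=m-w+2}^m\delta_t$.

Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,1)$. The symbols $c_0,C_0$ denote positive absolute constants that may change from line to line.

## 3 Assumptions on the time-varying constraints

The tracking theorem needs no further assumptions. To exclude unsafe episodes altogether we use two.

**Assumption 2 (Uniform margin).** There is $\gamma>0$ with $\gamma_m\ge\gamma$ for all $m$.

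**Assumption 3 (Slow drift and safe start).** We have $\delta_m\le\delta$ for all $m$, and the agent knows a Markov policy $\pi^0$ with $J_g(\pi^0,\theta^1)\ge\gamma$.

**Remark 4.** Nothing is assumed about $\pi^0$ after the first episode. The total variation may be linear in $M$, and the feasible sets of distant episodes may be disjoint.

## 4 Safe exploration in every episode

### High-level idea

PRICE keeps an *incumbent* policy together with a *claim*, which is a pair of values that the incumbent is supposed to achieve. Estimators at geometrically spaced accuracies monitor it. Coarse estimators restart often and fine ones rarely. Each may object to the incumbent and propose a challenger. A challenger is played with probability inversely proportional to its uncertainty until it is certified.

The agent does not know which estimators are out of date, so two kinds of mistake must be prevented.

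- A coarse estimator must not displace an accurate incumbent with a crude one. Hence each estimator discounts its claims by its own accuracy.
- A stale fine estimator must not install a bad policy. Hence every coarser estimator must also certify its challenger.

### Periodically restarted estimators

An estimator has an accuracy $\alpha\in(0,H]$, a weight $q\in(0,1]$ and a starting episode $s$. Before the policy of episode $t$ is chosen, it provides a closed set $\mathcal C^t\subseteq\Theta$. The *width* of a Markov policy is
$$u^t(\pi)=\sup_{\nu,\nu'\in\mathcal C^t}\|J(\pi,\nu)-J(\pi,\nu')\|_\infty ,$$
taken to be zero if $\mathcal C^t$ is empty. Episode $t$ is *busy* for the estimator if $\pi^t$ gives weight at least $q$ to a component of width greater than $\alpha$.

Fix an integer $K\ge1$ and $p\in(0,1)$. Let $D=260H^2D_1$, with the following parameters.

| | $\iota$ | $D_1$ | $\kappa$ |
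|---|---|---|---|
| Tabular | $\log(4HSAKM^2/p)$ | $64H^2SA(S+\iota)$ | $32H$ |
| Linear kernel | $\log(4HKM^2/p)$ | $1536H^2d^2\iota^2$ | $450H\sqrt{d\iota}$ |

**Lemma 5.** The estimator of Appendix D has the following property with probability at least $1-p/(KM)$, however the policies are chosen. Suppose $t\le M$ and $\theta\in\Theta$ satisfy $\operatorname{dist}(\theta^{t'},\theta)\le\alpha/\kappa$ for all $s\le t'\le t$. Then

1. $\theta\in\mathcal C^t$;
2. at most $D/(q\alpha^2)$ of the episodes $s,\dots,t$ are busy.

Let $\epsilon_k=2H\cdot2^{-k}$ for $0\le k\le K$, and call $\epsilon=\epsilon_K$ the *tolerance*. For $1\le k\le K$, *level* $k$ is an estimator with accuracy $\epsilon_k$ and weight $q_k$ that restarts every $w_k$ episodes, where
$$q_k=\frac{\epsilon}{2\epsilon_k},\qquad w_k=\text{the least power of two that is at least }\frac{2(K-k+3)^2D}{\epsilon\,\epsilon_k}.$$
The $w_k$ are nondecreasing, so the restart epochs are nested. With $\bar D=8(K+2)^2D$,
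$$2w_k\le\frac{\bar D}{\epsilon\,\epsilon_k},\qquad 2w_K\le\frac{72D}{\epsilon^2}.\tag{1}$$
Write $\mathcal C_k$ and $u_k$ for the current set and width of level $k$. Let $\bar{\mathcal C}_k=\mathcal C_1\cap\dots\cap\mathcal C_k$.

### Policy update

Fix a target margin $\tau\in\mathbb R$. We rank value pairs first by their utility capped at $\tau$, and then by their reward:
$$v\preceq v'\iff(\min\{v_g,\tau\},v_r)\le_{\rm lex}(\min\{v'_g,\tau\},v'_r).$$
A *bid of level* $l$ is a pair $(\pi,c)$, where $\pi$ is Markov and the claim is $c=J(\pi,\nu)-\epsilon_l\mathbf 1$ for some $\nu\in\bar{\mathcal C}_l$.

> **Algorithm 1 (PRICE).** Inputs: $M,K,\tau,p$ and a Markov policy $\pi^0$. Initialize the incumbent as $(\bar\pi,\bar c)=(\pi^0,(0,\tau))$. In episode $m$:
>
> 1. Restart every level $k$ for which $w_k$ divides $m-1$.
> 2. For stages $k=1,\dots,K$, stopping early if $\bar{\mathcal C}_k$ is empty:
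>    - Let $(\pi,c)$ be a bid whose claim is $\preceq$-largest among bids of levels at most $k$. Let $l$ be its level.
>    - The incumbent is *outbid* if $c\succ\bar c$. It is *refuted* if no $\nu\in\bar{\mathcal C}_k$ has $J(\bar\pi,\nu)\ge\bar c-\epsilon_k\mathbf 1$. If neither holds, go to the next stage.
>    - If $u_i(\pi)\le\epsilon_i$ for all $i\le l$, *adopt* the bid: set $(\bar\pi,\bar c)\leftarrow(\pi,c)$.
>    - Otherwise, let $i$ be the least index with $u_i(\pi)>\epsilon_i$. Put $\pi$ *on trial at index* $i$ and leave the loop.
> 3. Play $\pi^m=(1-q_i)\bar\pi+q_i\pi$ if there is a trial, and $\pi^m=\bar\pi$ otherwise. Update the estimators.

In the tabular case, an episode costs $O(K^2)$ linear programs of polynomial size. In the linear kernel case our guarantee is statistical only.

## 5 Main results

### Tracking in every episode

Call level $j$ *calm at* $m$ if $m\ge2w_j$ and $\kappa B_m(2w_j)\le\epsilon_j$. Let $e_m$ be the smallest $\epsilon_j$ over calm levels, or $\epsilon_0$ if there is none.

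**Theorem 6.** Run PRICE with any $K,\tau,\pi^0$ on a tabular or linear kernel CMDP. With probability at least $1-p$, in every episode $m$,
$$J_g(\pi^m,\theta^m)\ge\min\{\tau,\gamma_m-e_m\}-3e_m,\tag{2}$$
$$J_r(\pi^m,\theta^m)\ge J_r(\pi,\theta^m)-4e_m\quad\text{for every }\pi\text{ with }J_g(\pi,\theta^m)\ge\tau+e_m.\tag{3}$$
Moreover,
$$e_m\le2\min_{1\le w\le m}\max\Big\{\epsilon,\;\frac{\bar D}{\epsilon w},\;\kappa B_m(w)\Big\}.\tag{4}$$

Thus, after an arbitrary change followed by $w$ stationary episodes, the error is $\widetilde O(\epsilon+D/(\epsilon w))$. The dependence on $\epsilon$ and $w$ cannot be improved, even without constraints.

**Proposition 7.** Let $0<4\epsilon\le\eta\le1/4$ and $w\le1/(192\epsilon\eta)$. Suppose an algorithm has expected regret at most $\epsilon$ in each of the episodes $m,\dots,m+w$, on every stationary two-armed bandit. Then on some bandit that changes only at episode $m$, its expected regret in episode $m+w$ is at least $\eta/2$.

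### The speed limit for safety

**Theorem 8.** Let Assumptions 2 and 3 hold, and let $(72D\kappa\delta)^{1/3}\le\epsilon\le\gamma/4$. Run PRICE with $\tau=3\epsilon$. With probability at least $1-p$, all $M$ episodes are safe, and every episode $m\ge72D/\epsilon^2$ has regret at most $8H\epsilon/\gamma$.

Since $D$ and $\kappa$ are polylogarithmic in $M$, this covers very long horizons. The converse below applies even to algorithms that are told $\theta^1$. Call such an algorithm *$M$-safe* if, on every sequence with $\gamma_m\ge\gamma$ and $\delta_m\le\delta$, its first $M$ episodes are all safe with probability at least $3/4$.

**Theorem 9.** Consider tabular CMDPs with $A\ge2$, $SA\ge3$ and $A^{H-1}\ge S$. Let $0<\delta\le\gamma\le1/12$ and $R=\gamma^3/(SA\delta)$.

1. The largest $M^\star$ for which an $M^\star$-safe algorithm exists satisfies
$$\frac{c_0R}{H^5}-C_0\Big(S+\log\frac{HA}{\gamma}\Big)\;\le\;\log M^\star\;\le\;C_0R+C_0\log\frac{SA}{\gamma}.$$
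2. There is a stationary instance with margin $\gamma$ on which every $M$-safe algorithm has expected regret at least $\frac1{32}\min\{1,\delta^{1/3}/\gamma\}$ in every episode $m\in[2+\delta^{-2/3},M]$.

For fixed $H$ and small $\delta$, the optimal safe lifetime is therefore $\exp(\Theta(R))$. When $R=O(1)$, the proof shows that no agent lasts longer than $O(\gamma/\delta)$ episodes. That is the order of time for which $\pi^0$ stays safe with no learning at all.

### Dynamic regret and constraint violation

**Corollary 10.** Suppose $\gamma_m\ge\gamma\ge0$ for all $m$, and let $X=2K\bar D\epsilon^{-1}(1+\min\{N,\kappa B/\epsilon\})$. On the event of Theorem 6:

(a) If $\tau=-\epsilon$, then $\mathrm{CV}^+\le4(M\epsilon+X)$ and $\mathrm{DR}^+\le4(M\epsilon+X)+HX/\max\{\gamma,\epsilon\}$.

(b) If $\tau=3\epsilon$ and $\gamma\ge4\epsilon$, then $\mathrm{CV}^+\le4X$ and $\mathrm{DR}^+\le8H(M\epsilon+X)/\gamma$.

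For example, let $B\ge1$. Balancing the terms in (a) gives $\mathrm{CV}^+=\widetilde O(d^{5/6}H^{5/3}B^{1/3}M^{2/3})$ for linear kernel CMDPs, and a regret bound larger by a factor $H/\gamma$. In the tabular case, $S^{2/3}A^{1/3}$ replaces $d^{5/6}$.

These two settings of $\tau$ attain the optimal trade-off. Let $\lambda\ge1$, $B\ge1$, $1\le N\le M$ and $0\le\gamma\le1/16$. Let $\mathcal R^\star$ be the minimax value of $\mathbb E[\mathrm{DR}^++\lambda\,\mathrm{CV}^+]$ over sequences with budgets $B,N$ and margins at least $\gamma$, all known to the agent. For $\eta\in(0,1]$ define
$$F_1(\eta)=M\eta\cdot\begin{cases}\min\{\lambda,1/\gamma\},&\eta\le\gamma,\\ \lambda,&\eta>\gamma,\end{cases}\qquad F_2(\eta)=\max\Big\{\lambda,\frac1{\max\{\gamma,\eta\}}\Big\}\frac{\min\{N,B/\eta\}}{\eta}.$$
Put $\Psi=\inf_\eta\max\{F_1(\eta),F_2(\eta)\}$.

**Theorem 11.** In both settings, $\mathcal R^\star\le\widetilde O(HD\kappa)\,\Psi$. Conversely, $\mathcal R^\star\ge c_0\Psi$ already for two-armed bandits and oblivious environments.

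Evaluating $\Psi$ gives the following rates.

| | Variation only ($N=M\ge B$), $T=B^{1/3}M^{2/3}$ | Switches only ($B\ge N$), $T=\sqrt{NM}$ |
|---|---|---|
| $\lambda\gamma\le1$ | $\max\{\lambda T,\ \min\{(\lambda^2/\gamma)^{1/3}T,\ B^{1/4}(\lambda M)^{3/4}\}\}$ | $\max\{\lambda T,\ \min\{\sqrt{\lambda/\gamma}\,T,\ N^{1/3}(\lambda M)^{2/3}\}\}$ |
| $\lambda\gamma\ge1$ | $\min\{\lambda T,\ \max\{(\lambda/\gamma^2)^{1/3}T,\ \lambda B/\gamma^2\}\}$ | $\min\{\lambda T,\ \max\{\sqrt{\lambda/\gamma}\,T,\ \lambda N/\gamma\}\}$ |

With $\gamma=0$ and $\lambda=1$, a single switch already forces the rate $M^{2/3}$. A constraint alone, or a switch alone, allows $\widetilde O(\sqrt M)$.

**Remark 12.** If the variation of the model within each epoch is revealed in advance, the rate $\widetilde O(B^{1/3}M^{2/3})$ is attainable with $\gamma=0$ (Appendix B). By Theorem 11, local budgets are therefore strictly more useful than the total budget.

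## 6 Proof sketch

**Tracking.** Fix an episode and a calm level $j$. The sets of levels $1,\dots,j$ contain the current model, while finer levels may be arbitrarily wrong. Call the incumbent sound if its claim is true up to $2\epsilon_j$ and is as good as any bid that level $j$ could make in the current model.

No level can destroy soundness. Coarser levels cannot refute a sound claim, so they can only raise it. Finer levels must compete with the bids of level $j$ and pass its certification. Soundness is also reached quickly, because every epoch of level $j$ contains an episode in which none of the levels $1,\dots,j$ is busy. Finally, a trial at index $i$ has weight $q_i$ and error at most $\max\{\epsilon_{i-1},\epsilon_j\}$, and $q_i\epsilon_{i-1}=\epsilon$.

**Lower bounds.** A change of size $\eta$ in a utility stays undetected for about $\eta^{-2}$ episodes. It can move the optimal reward by $\eta/(\gamma+\eta)$, which is of constant order when there is no margin. For the lifetime bound, the only safe arm repeatedly moves to a place that the agent samples rarely.

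## 7 Conclusion

An agent can track a drifting CMDP in every episode, and can stay safe throughout when the drift is small compared with $\gamma^3$. We determined the exponent of the safe lifetime and the minimax trade-off between regret and violation without cancellation. Three questions remain open here: the optimal dependence on $H$ and on the dimension in the regret bounds, an efficient implementation for linear kernel CMDPs, and how much of the trade-off survives when $\epsilon$ cannot be tuned to the budgets.

## Appendix A: Proof of the tracking theorem

The relation $\preceq$ is a total preorder, and $v\le v'$ implies $v\preceq v'$. Its upper sets are convex. To see this, suppose $v,v'\succeq v^\star$. By concavity, a proper convex combination of $v$ and $v'$ has capped utility at least that of $v^\star$. If equality holds, then $v$ and $v'$ both tie with $v^\star$ in capped utility, so both have reward at least $v^\star_r$.

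At most $KM$ estimators are started. We work on the event, of probability at least $1-p$, that Lemma 5 holds for all of them.

Fix a level $j$, episodes $s\le m$ with $w_j$ dividing $s-1$, and a model $\theta$ such that
$$\operatorname{dist}(\theta^t,\theta)\le\epsilon_j/\kappa\qquad(s\le t\le m).\tag{5}$$
Levels $1,\dots,j$ all restart at $s$, and their accuracies are at least $\epsilon_j$. Hence $\theta\in\bar{\mathcal C}_j$ throughout $[s,m]$.

Also fix a vector $v^\star$ with $v^\star\preceq J(\pi^\star,\theta)-\epsilon_j\mathbf 1$ for some Markov policy $\pi^\star$. Call the incumbent *sound* if
$$\bar c\succeq v^\star\qquad\text{and}\qquad J(\bar\pi,\theta)\ge\bar c-2\epsilon_j\mathbf 1 .$$
The next four lemmas concern episodes in $[s,m]$.

**Lemma 13 (Bids).** Let $(\pi,c)$ be the bid selected at stage $k$.

1. If $k\ge j$, then $c\succeq v^\star$.
2. If the bid is adopted, then $J(\pi,\theta)\ge c-\epsilon_j\mathbf 1$.
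3. If it is put on trial at index $i$, then $J(\pi,\theta)\ge c-\max\{\epsilon_{i-1},\epsilon_j\}\mathbf 1$.

*Proof.* Part 1 holds because $(\pi^\star,J(\pi^\star,\theta)-\epsilon_j\mathbf 1)$ is a bid of level $j$.

Write $c=J(\pi,\nu)-\epsilon_l\mathbf 1$ with $\nu\in\bar{\mathcal C}_l$. Suppose $1\le n\le\min\{l,j\}$ and $u_n(\pi)\le\epsilon_n$. Both $\nu$ and $\theta$ lie in $\mathcal C_n$, so
$$J(\pi,\theta)\ge c+(\epsilon_l-\epsilon_n)\mathbf 1 .$$
This also holds for $n=0$, since any two value pairs are within $\epsilon_0=2H$ of each other. Take $n=\min\{l,j\}$ for part 2 and $n=\min\{i-1,j\}$ for part 3. ∎

**Lemma 14 (Persistence).** If the incumbent is sound at the start of a stage, then any bid adopted or put on trial at that stage has $c\succeq v^\star$. Once the incumbent is sound, it remains sound through episode $m$.

*Proof.* At a stage $k\ge j$, use Lemma 13(1). At a stage $k<j$, we have $\theta\in\bar{\mathcal C}_k$ and $2\epsilon_j\le\epsilon_k$, so a sound incumbent is not refuted. It must have been outbid, which gives $c\succ\bar c\succeq v^\star$. By Lemma 13(2), an adopted bid is then sound. ∎

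**Lemma 15 (Recovery).** If $m\ge s+w_j-1$, the incumbent is sound at the end of Step 2 of episode $m$.

*Proof.* Let $k\le j$. By Lemma 5, each epoch of level $k$ inside $[s,s+w_j-1]$ contains at most
$$\frac{D}{q_k\epsilon_k^2}=\frac{2D}{\epsilon\,\epsilon_k}\le\frac{w_k}{(K-k+3)^2}$$
episodes that are busy for level $k$. Since $\sum_{n\ge3}n^{-2}<1$, some episode $t\in[s,s+w_j-1]$ is busy for none of the levels $1,\dots,j$.

A trial at stage $k$ has an index $i\le k$ and makes the episode busy for level $i$. So episode $t$ has no trial at a stage $k\le j$. Since $\bar{\mathcal C}_j\ne\emptyset$, the loop reaches stage $j$. There are two cases.

- A bid is adopted at some stage $k\ge j$. It is sound by Lemma 13(1) and (2).
- No bid is adopted at any stage $k\ge j$. Then the incumbent at stage $j$ is neither outbid nor refuted, and it is played with weight at least $1/2\ge q_j$. As $t$ is not busy for level $j$, we have $u_j(\bar\pi)\le\epsilon_j$. Because the incumbent is not outbid, $\bar c\succeq v^\star$ by Lemma 13(1). Because it is not refuted, some $\nu\in\bar{\mathcal C}_j$ has $J(\bar\pi,\nu)\ge\bar c-\epsilon_j\mathbf 1$. Hence $J(\bar\pi,\theta)\ge\bar c-2\epsilon_j\mathbf 1$.

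In both cases the incumbent is sound during episode $t$, and Lemma 14 applies. ∎

**Lemma 16 (The policy played).** If the incumbent is sound at the end of Step 2 of episode $m$, then $J(\pi^m,\theta)+3\epsilon_j\mathbf 1\succeq v^\star$.

*Proof.* This is immediate if there is no trial. Suppose $(\pi,c)$ is on trial at index $i$. A trial ends the loop, so the incumbent was already sound at that stage. Thus $c\succeq v^\star$ by Lemma 14. By Lemma 13(3),
$$J(\pi^m,\theta)\ge(1-q_i)\bar c+q_ic-\big(2\epsilon_j+q_i\max\{\epsilon_{i-1},\epsilon_j\}\big)\mathbf 1 .$$
The term in parentheses is at most $3\epsilon_j$, because $q_i\epsilon_{i-1}=\epsilon\le\epsilon_j$. Convexity of upper sets gives $(1-q_i)\bar c+q_ic\succeq v^\star$. ∎

**Proof of Theorem 6.** We first show that, for every $\pi$,
$$J(\pi^m,\theta^m)+3e_m\mathbf 1\succeq J(\pi,\theta^m)-e_m\mathbf 1 .\tag{6}$$
This is trivial if $e_m=2H$. Otherwise $e_m=\epsilon_j$ for a calm level $j$. The last $2w_j$ episodes contain a complete epoch of level $j$. Let $s$ be its first episode. Then (5) holds with $\theta=\theta^m$. Lemmas 15 and 16, with $v^\star$ equal to the right side of (6), give (6).

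Comparing capped utilities in (6), for a policy of margin $\gamma_m$, gives (2). If $J_g(\pi,\theta^m)\ge\tau+e_m$, then both capped utilities equal $\tau$, and comparing rewards gives (3).

For (4), fix $w\le m$ and let $y$ be the corresponding maximum. If $y>H$, then $e_m\le2H<2y$. Otherwise choose $j\ge1$ with $y\le\epsilon_j<2y$. By (1) we have $2w_j\le w$. Hence level $j$ is calm and $e_m<2y$. ∎

## Appendix B: Proofs of the upper bounds

Suppose $\gamma_m\ge\gamma\ge0$. On the event of Theorem 6, the regret of episode $m$ is at most
$$4e_m+H\min\{1,(\tau+e_m)_+/\gamma\},\qquad\text{where }0/0=0.\tag{B.1}$$
If $\tau+e_m\le0$, apply (3) to $\pi^{\star,m}$. If $0<\tau+e_m\le\gamma$, apply (3) to the mixture that puts weight $(\tau+e_m)/\gamma$ on a policy of margin $\gamma_m$ and the rest on $\pi^{\star,m}$. In the remaining case the bound exceeds $H$.

**Proof of Theorem 8.** By (1), $2w_K\delta\le\epsilon/\kappa$. Hence $e_m=\epsilon$ for all $m\ge2w_K$. For these episodes, (2) gives $J_g\ge0$, and (B.1) gives regret at most $8H\epsilon/\gamma$.

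For $m<2w_K$, use Appendix A with $j=K$, $s=1$, $\theta=\theta^m$ and $v^\star=(-\epsilon,3\epsilon)$. This $v^\star$ is admissible because $\gamma_m\ge4\epsilon$. The initial incumbent is sound, since $\bar c\ge v^\star$ and $J_g(\pi^0,\theta^m)\ge\gamma-\epsilon\ge\tau$. Lemmas 14 and 16 give $J_g(\pi^m,\theta^m)+3\epsilon\ge3\epsilon$. ∎

**Proof of the left inequality in Theorem 9(1).** Take $p=1/4$ and $\epsilon\in(\gamma/8,\gamma/4]$, so that $K\le\log_2(16H/\gamma)$. The hypothesis of Theorem 8 holds whenever $S+\iota\le c_0R/H^5$, where $\iota=\log(16HSAK)+2\log M$. Solving for $\log M$ gives the bound. ∎

**Proof of Corollary 10.** Each $\delta_t$ appears in fewer than $2w_j$ of the sums $B_m(2w_j)$. So level $j$ fails to be calm in at most $2w_j(1+\min\{N,\kappa B/\epsilon_j\})$ episodes. If $e_m=\epsilon_{j-1}=2\epsilon_j$, then level $j$ is not calm at $m$. Summing over $j$ and using (1) gives
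$$\sum_{m:\,e_m>\epsilon}e_m\le X,\qquad\sum_me_m\le M\epsilon+X .$$

In (a), the violation is at most $4e_m$ by (2). The second term of (B.1) vanishes when $e_m=\epsilon$, and is otherwise at most $He_m/\max\{\gamma,\epsilon\}$.

In (b), the violation is zero when $e_m=\epsilon$, and is otherwise at most $4e_m$. The bound (B.1) is at most $8He_m/\gamma$. Summing over $m$ proves both parts. ∎

**Proof of the upper bound in Theorem 11.** The function $F_1$ is nondecreasing, and $F_2$ is continuous and nonincreasing. Also, $F_1(1)\ge F_2(1)$, and $F_1(\eta)<F_2(\eta)$ for $\eta<M^{-1/2}$. Let $\eta^\star=\inf\{\eta:F_1(\eta)\ge F_2(\eta)\}$. Approaching $\eta^\star$ from each side shows that
$$\Psi=F_2(\eta^\star)=\sup_\eta\min\{F_1(\eta),F_2(\eta)\}.\tag{B.2}$$

Let $\eta=\eta^\star/2$, so that $F_1(\eta)<F_2(\eta)\le8\Psi$. Choose $\epsilon\in(\eta/8,\eta/4]$ and $p=1/(2M)$. Then $K=O(\log(2HM))$ and $X=\widetilde O(D\kappa)\min\{N,B/\eta\}/\eta$.

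Use Corollary 10(b) if $\eta\le\gamma$ and $\lambda\gamma>1$, and Corollary 10(a) otherwise. In either case,
$$\mathrm{DR}^++\lambda\,\mathrm{CV}^+\le\widetilde O(HD\kappa)\big(F_1(\eta)+F_2(\eta)\big).$$
The failure event adds at most $\lambda H\le H\Psi$ to the expectation. ∎

**Proof of Remark 12.** Consider an epoch of at most $W$ episodes with known variation $B_{\mathcal E}$. Put $\bar\alpha=\max\{\sqrt{D/W},\kappa B_{\mathcal E}\}$. Start estimators with $q=1$ and accuracies $\alpha=2^i\bar\alpha\le H$, for $i\ge0$. Play the policy that maximizes $J_r(\pi,\nu)$ subject to $J_g(\pi,\nu)\ge0$, jointly over $\pi$ and over $\nu$ in the intersection of their sets.

The current model lies in every set, so regret and violation are each at most the smallest width. By Lemma 5, they exceed $\alpha$ in at most $D/\alpha^2$ episodes. The epoch therefore costs $O(W\bar\alpha+D/\bar\alpha)=O(W\bar\alpha)$. For $W\le M$, the total is $O(M\sqrt{D/W}+\kappa BW)$. Optimizing $W$ gives the claim. ∎

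## Appendix C: Proofs of the lower bounds

All random observations below are Bernoulli with means in $[1/4,3/4]$. In this range $\mathrm{kl}(y,y')\le6(y-y')^2$. We use the chain rule for relative entropy and two standard facts.

- By Pinsker's inequality, $\mathrm{KL}\le1/8$ implies total variation at most $1/4$.
- For any event $F$, $\mathrm{KL}(Q\|P)\ge Q(F)\log(1/P(F))-\log2$.

Except in Proposition 7, the threshold is $1/2$. The *net utility* of an arm is its mean utility minus $1/2$.

**Proof of Proposition 7.** Take $b=0$ and mean rewards $(1/2,1/2-\eta)$. In each of the stated episodes, arm 2 is played with probability at most $\epsilon/\eta\le1/4$. Now raise its mean to $1/2+\eta$ from episode $m$ on. The relative entropy accumulated before episode $m+w$ is at most $w(\epsilon/\eta)\cdot24\eta^2\le1/8$. So in episode $m+w$, arm 1 is still played with probability at least $1/2$. ∎

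**Proof of the right inequality in Theorem 9(1).** Use deterministic transitions under which every state can be reached at step $H$, and give utility only at that step. The $n=SA$ final state–action pairs act as arms. Initially one arm, the *refuge*, has net utility $\gamma$, and all others have $-3\gamma$.

Let $z=\lceil4\gamma/\delta\rceil\le5\gamma/\delta$. Divide the episodes after the first into cycles of length $2z$. In the first half of a cycle, a non-refuge arm $i$ rises linearly to $\gamma$. In the second half, the old refuge falls linearly to $-3\gamma$, and $i$ becomes the refuge. The margin is always $\gamma$ and the drift is at most $\delta$. The last episode of the cycle is safe only if arm $i$ has weight at least $3/4$.

We choose $i$ cycle by cycle. Condition on all earlier episodes being safe. Let $P_i$ be the conditional law when arm $i$ rises. Let $Q$ be the conditional law when the refuge falls but no arm rises.

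The events "arm $i$ has weight at least $3/4$ in the last episode" are disjoint. So at least $n-2\ge n/3$ non-refuge arms have $Q$-probability at most $1/2$ for this event. Among them, some arm $i$ is pulled at most $6z/n$ times in $Q$-expectation during the cycle. For this arm,
$$\mathrm{KL}(Q\|P_i)\le\frac{6z}{n}\cdot6(4\gamma)^2\le2880R .$$
Hence, under $P_i$, the last episode is unsafe with probability at least $\frac14\exp(-5760R)$.

The choice of $i$ depends on the algorithm but not on the realized history, so the sequence is oblivious. The probability of surviving $t$ cycles is at most $\exp(-\frac t4\exp(-5760R))$. If this is at least $3/4$, then $t\le3\exp(5760R)$. Therefore
$$M^\star\le40(\gamma/\delta)\exp(5760R).$$
Finally, $\log(\gamma/\delta)=\log(RSA/\gamma^2)\le R+2\log(SA/\gamma)$. ∎

The remaining proofs use two pairs of two-armed models.

*Pair I.* Arm 1 has reward $0$ and net utility $\gamma$. Arm 2 has reward $1$. Its net utility is $0$ in the first model and $-\eta$ in the second. Let $G=\eta/(\gamma+\eta)$, and call a policy *bold* if it gives arm 2 weight at least $1-G/2$. In the first model, a policy that is not bold has regret at least $G/2$. In the second, a bold policy has violation at least $\eta/2$.

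*Pair II.* Rewards are zero, and the net utilities are $(\eta,-3\eta)$ or $(-3\eta,\eta)$. The margin is $\eta$. Weight at least $1/2$ on the wrong arm causes violation at least $\eta$.

**Proof of Theorem 9(2).** Use Pair I with $\eta=\delta^{1/3}/4$, and take its first model as the stationary instance. Any further actions copy arm 1, and later steps carry no reward or utility.

Fix $m$ and let $z=\lceil\eta/\delta\rceil<m$. As an alternative, move linearly to the second model over the $z$ episodes ending at $m$. Under this alternative, $\pi^m$ is bold with probability at most $1/4$, by $M$-safety. The relative entropy before episode $m$ is at most $6\eta^2(z-1)\le6\eta^3/\delta<1/8$. So on the stationary instance, $\pi^m$ is bold with probability at most $1/2$. Its expected regret is at least $G/4\ge\frac1{32}\min\{1,\delta^{1/3}/\gamma\}$. ∎

Define the *loss* of an episode as its regret plus $\lambda$ times its violation.

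**Lemma 17.** Let two models $\nu_0,\nu_1$ have one-episode relative entropy at most $\chi$ under every policy. Let $\ell_0\le\ell_1$, and let $E$ be a set of policies. Suppose that policies outside $E$ lose at least $\ell_0$ in $\nu_0$, and that policies in $E$ lose at least $\ell_1$ in $\nu_1$. Then for every algorithm and every $1\le n\le M$, some sequence of these models with at most $2n-1$ switches has expected total loss at least $\frac1{32}\min\{M\ell_0,\,n\ell_1/\chi\}$.

*Proof.* We fix the sequence on $n$ successive intervals of length $L=\lfloor M/n\rfloor$. Let $z=\min\{L,\lceil1/(8\chi)\rceil\}$. Disjoint pieces of length $z$ cover at least half of the current interval. Tentatively use $\nu_0$ throughout the interval.

Suppose the average probability of $\pi^m\in E$ is at most $1/2$ on every piece. Then the interval loses at least $L\ell_0/4$.

Otherwise, pick a piece where this average exceeds $1/2$. Use $\nu_1$ from the start of that piece to the end of the interval. Each policy in the piece depends on at most $z-1\le1/(8\chi)$ altered episodes. By Pinsker's inequality, the average probability of $E$ remains at least $1/4$. The interval then loses at least $z\ell_1/4$.

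Now sum over intervals, using $nL\ge M/2$ and $\ell_1\ge\ell_0$. After the last interval, keep the model fixed. ∎

**Proof of the lower bound in Theorem 11.** By (B.2), it suffices to show $\mathcal R^\star\ge c_0\min\{F_1(\eta),F_2(\eta)\}$ for each $\eta$. We may assume $\eta\le1/12$, since replacing a larger $\eta$ by $1/12$ loses at most a factor of $12$.

In both pairs, the two models are within distance $4\eta$, and we can take $\chi=96\eta^2$. Let
$$n=\max\big\{1,\lfloor\min\{N/2,\,B/(8\eta)\}\rfloor\big\}.$$
Then $2n-1$ switches respect both budgets, and $n\ge\min\{N,B/\eta\}/16$.

If $\eta\le\gamma$ or $\lambda\le1/\eta$, use Pair I. Label its models so that $\ell_0$ is the smaller of $G/2$ and $\lambda\eta/2$. Then
$$\ell_0\ge\frac\eta4\min\Big\{\lambda,\frac1{\max\{\gamma,\eta\}}\Big\},\qquad\ell_1\ge\frac\eta4\max\Big\{\lambda,\frac1{\max\{\gamma,\eta\}}\Big\}.$$
Otherwise $\eta>\gamma$ and $\lambda>1/\eta$. In that case use Pair II, with $\ell_0=\ell_1=\lambda\eta$.

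In both cases $M\ell_0\ge c_0F_1(\eta)$ and $n\ell_1/\chi\ge c_0F_2(\eta)$. Lemma 17 completes the proof. ∎

## Appendix D: The estimators and proof of Lemma 5

We use two tools.

**(T1)** Let $Y_t\in[0,1]$ be adapted. With probability at least $1-\exp(-\iota)$, every partial sum satisfies $\sum\mathbb E[Y_t\mid\mathcal F_{t-1}]\le2\sum Y_t+2\iota$. Indeed, $\exp(-y)\le1-y/2$ on $[0,1]$. So $\exp(\frac12\sum\mathbb E[Y_t\mid\mathcal F_{t-1}]-\sum Y_t)$ is a supermartingale, and Ville's inequality applies.

**(T2)** (Abbasi-Yadkori et al. 2011, Theorem 1 and Lemma 11.) Let $\phi_t$ be predictable vectors, and let $\Lambda_n=I+\sum_{t\le n}\phi_t\phi_t^\top$. Let $\xi_t$ be conditionally centered and $\frac12$-sub-Gaussian. With probability at least $1-\exp(-\iota)$, for all $n$,
$$\Big\|\sum_{t\le n}\phi_t\xi_t\Big\|^2_{\Lambda_n^{-1}}\le\tfrac14\log\det\Lambda_n+\tfrac\iota2 .$$
Also, deterministically, $\sum_{t\le n}\min\{1,\|\phi_t\|^2_{\Lambda_{t-1}^{-1}}\}\le2\log\det\Lambda_n$.

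### Sampling rule

Let $\sigma=\alpha/\kappa$, $D_0=65H^2D_1$ and $\bar n=\lceil D_0/\alpha^2\rceil$.

In a busy episode, before the coin is drawn, the estimator designates a component $\pi$ of weight at least $q$ and width greater than $\alpha$. It also designates $\diamond\in\{r,g\}$ and two witnesses $\nu_1,\nu_2$ in its current set, with $|J_\diamond(\pi,\nu_1)-J_\diamond(\pi,\nu_2)|>\alpha$. If the coin selects $\pi$, the trajectory is a *sample*. Only the first $\bar n$ samples are used. Every confidence set imposes $|b-b_s|\le\sigma$.

Along the trajectory, define
$$f_{i,h}(\nu)=\big(\diamond^\nu_h+\mathbb P^\nu_hV^{\pi,\nu_i}_{\diamond,h+1}\big)(x_h,a_h)\in[0,H].$$
Telescoping the Bellman equation gives the simulation identity
$$V^{\pi,\nu_i}_{\diamond,1}(x_1)-V^{\pi,\nu}_{\diamond,1}(x_1)=\mathbb E_{\pi,\nu}\sum_h\big[f_{i,h}(\nu_i)-f_{i,h}(\nu)\big].\tag{7}$$

In each setting we define scores $z_{i,h}\in[0,1]$ from the earlier samples and the current trajectory, and we put $Z=\sum_{i,h}z_{i,h}$. We show that, with probability at least $1-p/(2KM)$, the following hold for all $t,\theta$ as in Lemma 5:

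- **(a)** $\theta\in\mathcal C^t$.
- **(b)** In a busy episode up to $t$, $|f_{i,h}(\nu_i)-f_{i,h}(\theta)|\le Hz_{i,h}+\alpha/(8H)$ along every possible trajectory.
- **(c)** The values of $Z$ over the first $n\le\bar n$ samples sum to at most $\sqrt{D_1n}$.

### Tabular case

Let $n_h(x,a)$ be the number of visits in the samples, and let $\hat r,\hat g,\hat{\mathbb P}$ be the empirical averages, chosen arbitrarily at unvisited pairs. Put $\Gamma_h(x,a)=\sqrt{(S+\iota)/\max\{n_h(x,a),1\}}$. The confidence set requires, at every $(h,x,a)$,
$$|r-\hat r|\le\Gamma+\sigma,\qquad|g-\hat g|\le\Gamma+\sigma,\qquad\|\mathbb P-\hat{\mathbb P}\|_{\rm TV}\le\Gamma+\sigma/H .$$

Apply the Azuma–Hoeffding inequality along successive visits. Take a union bound over $(h,x,a)$, over the number of visits, and over subsets of $\mathcal S$. Every empirical average is then within $\Gamma$ of the average of its conditional means, except with probability
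$$HSAM(2^S+4)\exp(-2S-2\iota)\le p/(2KM).$$
These conditional means are within $\sigma$ of the values under $\theta$, or within $\sigma/H$ for the kernels. This proves (a).

Let $z_{i,h}=\min\{1,2\Gamma_h(x_h,a_h)\}$. For two models in the set, the values of $f_{i,h}$ differ by at most $\min\{H,\,2H\Gamma_h+4\sigma\}$. This proves (b), since $\kappa=32H$.

For each $h$, the terms $\max\{n_h,1\}^{-1/2}$ sum to at most $2\sqrt{SAn}$ over $n$ samples. Hence $\sum Z\le8H\sqrt{SA(S+\iota)n}$, which is (c).

### Linear kernel case

We use value-targeted regression (Ayoub et al. 2020), with the value functions of the witnesses as targets. Stack the coefficients of a model $\nu$ at step $h$ into $\vartheta_h(\nu)\in\mathbb R^{3d}$. Then
$$f_{i,h}(\nu)=H\langle\phi_{i,h},\vartheta_h(\nu)\rangle$$
for a known vector $\phi_{i,h}$ with $\|\phi_{i,h}\|_2^2\le2d$.

Let the response $y_{i,h}\in[0,1]$ be $1/H$ times the sum of the observed $\diamond$-sample and $V^{\pi,\nu_i}_{\diamond,h+1}(x_{h+1})$. Separately for each $(i,h)$, form $\Lambda=I+\sum\phi\phi^\top$ and $\hat\vartheta=\Lambda^{-1}\sum\phi y$ over the samples. The confidence set requires
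$$\|\vartheta_h(\nu)-\hat\vartheta\|_\Lambda\le\beta:=4\sqrt{d\iota}\qquad\text{for all }(i,h).$$

Write $y=\langle\phi,\vartheta_h(\theta)\rangle+\zeta+\xi$, where $\xi$ is noise and the drift term satisfies $|\zeta|\le\sigma/H$. We have $\log\det\Lambda\le3d\log(1+M)\le3d\iota$, and $\|\sum\phi\zeta\|_{\Lambda^{-1}}\le(\sum\zeta^2)^{1/2}$. Apply (T2) to all $2H$ regressions. Except with probability $2H\exp(-\iota)\le p/(2KM)$,
$$\|\vartheta_h(\theta)-\hat\vartheta\|_\Lambda\le\sqrt{3d}+\sqrt{\tfrac54d\iota}+\frac{\sqrt{\bar n}\,\sigma}{H}\le\beta .$$
The last step uses $\bar n\le2D_0/\alpha^2$ and the value of $\kappa$, which make the third term at most $\sqrt{d\iota}$. This proves (a).

Let $z_{i,h}=\min\{1,2\beta\|\phi_{i,h}\|_{\Lambda^{-1}}\}$. Then (b) follows from the Cauchy–Schwarz inequality. By (T2), $\sum Z\le4H\beta\sqrt{6d\iota n}$, which is (c).

### Counting busy episodes

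Part 1 of Lemma 5 is (a). For part 2, consider a busy episode $t'\le t$. Compare each witness with $\theta^{t'}$ using (7), passing through $\theta$. The threshold of each witness is within $2\sigma$ of that of $\theta$, and $\operatorname{dist}(\theta,\theta^{t'})\le\sigma$. By (b),
$$\alpha<\sum_{i=1}^2\big|J_\diamond(\pi,\nu_i)-J_\diamond(\pi,\theta^{t'})\big|\le6\sigma+H\,\mathbb E_{\pi,\theta^{t'}}[Z]+\frac\alpha4 .$$
Since $\sigma\le\alpha/24$, we obtain $\mathbb E_{\pi,\theta^{t'}}[Z]\ge\alpha/(2H)$.

Let $n\le\bar n$ be the number of samples used from episodes up to $t$. Apply (T1) to $Z/(2H)$ on the used samples, conditioning on the coin. With (c), this gives
$$\frac{n\alpha}{2H}\le2\sqrt{D_1n}+4H\iota .$$
Hence $n\le64H^2D_1/\alpha^2<\bar n$, so no sample has been discarded.

Each busy episode yields a sample with conditional probability at least $q$. By (T1) again, the number of busy episodes is at most
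$$\frac{2n+2\iota}{q}\le\frac{4D_0}{q\alpha^2}=\frac{D}{q\alpha^2}.$$
The two uses of (T1) fail with total probability at most $p/(2KM)$. None of the concentration events refers to $\theta$, so the conclusions hold for all admissible $t$ and $\theta$ at once. ∎

### Existence and computation of bids

In a fixed model, occupancy measures have densities at most $A^H$ with respect to those of the uniform policy, and they are defined by linear flow equations. They therefore form a weak-$*$ compact set. The sets $\bar{\mathcal C}_l$ are compact, and $J$ is continuous in the model uniformly over policies. Hence the attainable claims form a compact set, and a $\preceq$-largest claim exists. All selections are taken to be measurable.

In the tabular case, each confidence set is a product of polytopes indexed by $(h,x,a)$ and an interval for $b$. The restrictions on the kernels are linear in the extended occupancy variables $\Pr(x_h=x,a_h=a,x_{h+1}=x')$, as in Efroni et al. (2020). A best bid uses the largest admissible $r$ and $g$ and the smallest admissible $b$. It is found by two linear programs, one for each lexicographic coordinate. Fixing the policy only adds linear equalities, so the refutation tests, widths and witnesses are also computed by linear programs.
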